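\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\HH}{\mathbb H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cW}{\mathcal W}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Donsker theorems and local identifiability\\ for decompounding with general counts}
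\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Samples are taken from $m$ random sums. These are built from $m$ unknown jump distributions on $\R^d$ and from counts with known laws, finite variances and a nonsingular mean matrix. An estimator with no bandwidth is shown to satisfy a functional central limit theorem over half-spaces, at rate $\sqrt n$, whenever the Jacobian determinant of the generating functions of the counts stays away from zero along the characteristic functions of the jumps. Nothing else is required of the jumps, and the generating functions may have critical points. Provided the characteristic functions approach no critical point on the boundary of the unit polydisc, the condition is also necessary for identifiability in a total variation neighbourhood. Thus, locally, either Donsker's theorem holds or no estimator is uniformly consistent. Efficiency is proved when the counts have exponential moments and the jump distributions have no singular continuous part.
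\end{abstract}

\section{Introduction}

Let $N$ be a random variable with values in $\N_0$, and let $Y_1,Y_2,\ldots$ be independent draws from a distribution $F$ on $\R^d$, independent of $N$. We study the recovery of $F$ from $n$ independent copies of
\[
 Z=\sum_{k=1}^{N}Y_k .
\]
The law of $N$ is known, but $N$ is not observed. Data of this kind arise when only totals are recorded, such as the claims in an accounting period, the work brought to a queue by a batch of customers, or a measurement on pooled specimens. If $\Psi(z)=\E z^N$, the characteristic functions $\varphi$ of $Z$ and $f$ of $F$ are related by $\varphi=\Psi(f)$.

Poisson counts give the increments of a compound Poisson process. For these, and $d=1$, Coca \cite{Co} proved the analogue of Donsker's theorem, with unknown intensity and drift. He assumed a logarithmic moment, a logarithmic modulus of continuity and a lattice condition on the atoms. He traces the rate $\sqrt n$ back to a single fact, that $|\varphi|$ is bounded below. Since $\Psi'$ is then a multiple of $\Psi$, this fact reads
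\begin{equation}\label{eqCond}
 \inf_u\,|\Psi'(f(u))|>0 .
\end{equation}
His proof uses much more than \eqref{eqCond}: the function $\Psi$ is inverted by a logarithm, and $1/\varphi$ is the transform of a finite measure. Neither is available for general counts. One may therefore ask whether \eqref{eqCond} is the true reason for Donsker's theorem, and what happens when it fails.

We answer both questions. If $N$ has finite variance and \eqref{eqCond} holds, then
\[
 \sqrt n\,\big(\widehat F_n-F\big)\to^{\mathcal L}\G_F
\]
in the supremum norm over half-spaces, which on the line amounts to the uniform distance between distribution functions. The limit is Gaussian, and the convergence is uniform over all $F$ with a given lower bound in \eqref{eqCond}. The estimator does not use that bound. The distribution $F$ may have arbitrary tails, arbitrary atoms and a singular component. Conversely, suppose that \eqref{eqCond} fails and that $\Psi'$ has no zero on the unit circle. Then every total variation neighbourhood of $F$ contains two distributions that give $Z$ the same law. For such counts, \emph{local identifiability already implies Donsker's theorem}, and no intermediate rates occur on these neighbourhoods. For example, when $N$ is uniform on $\{1,2\}$, the alternative is decided by whether $f$ stays away from $-1/2$.

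We prove these results for systems of $m$ random sums with $m$ unknown distributions, where a Jacobian determinant takes the place of $\Psi'$. This includes decompounding under unknown additive noise, given a separate sample of the noise. We also prove local asymptotic minimaxity when the counts have exponential moments and the jumps have no singular continuous part.

The main obstacle is that $\Psi$ is not injective. The correct preimage of $\varphi(u)$ is singled out only by continuation from $u=0$, and the data do not determine $\varphi$ uniformly over all frequencies. A distribution that fits the data could thus lie on another branch at many frequencies. With no regularity assumed, no frequencies can be discarded. We show that a Fourier--Stieltjes transform cannot move from one level to another without spending a proportionate amount of time between them (Theorem \ref{ThmIVT}), and this time is visible in the data. The proof rests on an inequality that bounds the quadratic variation of a polynomial of measures by quadratic means of Fourier transforms, with a loss polynomial in the degree (Theorem \ref{ThmPoly}). The same inequality controls the nonlinear remainder.

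It also supplies the influence function, which cannot be obtained by inversion in the algebra of measures. A measure whose transform is bounded below need not be invertible there \cite{WP}. Even when it is, the norm of the inverse is not controlled by the lower bound once this falls below half the total variation norm; see \cite{Ni} and, for the range above one half, \cite{Oh}.

Buchmann and Gr\"ubel \cite{BG} introduced the decompounding problem. The closest earlier work for general counts is that of B{\o}gsted and Pitts \cite{BP}, who obtain a limit theorem for positive jumps in an exponentially weighted norm. Nickl and Rei{\ss} \cite{NR} proved a Donsker theorem for L\'evy measures away from the origin, and Trabs \cite{Tr} derived the information bounds. Nickl and S\"ohl \cite{NS} gave a Bernstein--von Mises theorem for smooth periodic jump densities, with an intensity small enough for a single branch of the logarithm to suffice. In the linear problem of deconvolution, S\"ohl and Trabs \cite{ST} proved a Donsker theorem under moment, density and multiplier conditions, and Kaiser \cite{Ka} studies Neumann series for arbitrary distribution functions.

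Several ideas below are borrowed. The separation of a measure into a part near a set with arithmetic structure and a part whose convolutions spread out is due to Arak; see \cite{AZ,GEZ}. Theorem \ref{ThmIVT} quantifies the classical fact that a nontrivial indicator function has an unbounded conjugate \cite{SW}. Intermediate value theorems under a bound on the Wiener norm appear, on finite cyclic groups, in \cite{GK}. The pairing of Young's inequality \cite{Yo} with empirical measures comes from Dudley \cite{Du}. The estimator applies Le Cam's one-step correction to a minimum distance fit, in the spirit of \cite{NeR}.

Our results have three limitations. The count laws are known and there is no drift. For $d\ge2$ we treat half-spaces and not orthants. Finally, we give no algorithm for the minimum distance fit.

Section \ref{SecMain} sets out the notation, the estimator and the results. Section \ref{SecProofs} proves the two analytic inequalities and then deduces the statistical statements.

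\section{Main results}\label{SecMain}

\subsection{Definitions and notation}

All measures are finite Borel measures, possibly complex. We write $|\mu|$ for the variation of $\mu$, $\norm\mu$ for its total variation norm, $\bar\mu$ for its reflection and $\hat\mu(u)=\int e^{i\ip ux}\mu(dx)$ for its transform. Products, powers and power series of measures refer to convolution. The notation $A\lesssim B$ means $A\le CB$, and we say in each section what $C$ may depend on.

For a function $g$ on $\R$ and $1\le p<\infty$, put
\[
 v_p(g)=\sup_{t_0<\dots<t_r}\Big(\sum_j|g(t_j)-g(t_{j-1})|^p\Big)^{1/p},
\]
and let $v_\infty(g)\le2\norm g_\infty$ be its oscillation. The right-continuous functions with $g(-\infty)=0$ and $v_p(g)<\infty$ form a Banach space $V_p$. For a measure $\mu$ on $\R$, let $\norm\mu_{(p)}$ be $v_p$ of its distribution function. For $g\in V_p$,
\begin{equation}\label{eqInterp}
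 \norm g_\infty\le v_p(g),\qquad v_p(g*\mu)\le v_p(g)\norm\mu,\qquad
 v_p(g)\le v_{p_1}(g)^{1-s}v_{p_2}(g)^{s},
\end{equation}
the last by H\"older's inequality when $1/p=(1-s)/p_1+s/p_2$ and $0\le s\le1$. Young's inequality \cite{Yo} gives
\begin{equation}\label{eqYoung}
 \norm{g*\mu}_\infty\le C_p\,v_p(g)\,\norm\mu_{(2)},\qquad g\in V_p,\quad p<2 .
\end{equation}
Indeed, it bounds the sums $\sum_jg(t-x_{j-1})\mu((x_{j-1},x_j])$, and these converge to $g*\mu(t)$ by right-continuity and dominated convergence.

If a bounded continuous function $b$ is the Fourier transform of the distributional derivative of some $g\in V_p$, we write $g=\cI b$. Such a $g$ is unique. The map $\cI$ is linear, $\cI\hat\mu$ is the distribution function of $\mu$, and $\cI(b\hat\mu)=(\cI b)*\mu$.

Let $\omega_U(du)=U\,du/(\pi(U^2+u^2))$ be the Cauchy distribution of scale $U$, and define
\[
 [b]_r=\sup_{U>0}\norm b_{L^r(\omega_U)},\qquad [\mu]_r=[\hat\mu]_r .
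\]
Letting $U\to0$ shows that $|\hat\mu(0)|\le[\mu]_r$.

For a measure $\mu$ on $\R^d$ and a unit vector $\theta$, let $\mu^\theta$ be the image of $\mu$ under $x\mapsto\ip\theta x$. We identify $\mu$ with the function $\mu(\theta,t)=\mu^\theta((-\infty,t])$ on $\HH=S^{d-1}\times\R$ and write $\norm\mu_\infty$ for its supremum norm. We shall fit the data in the norm
\[
 D(\mu)=\sup_\theta\norm{\mu^\theta}_{(2)}+\sup_\theta\,[\mu^\theta]_{20}\le2\norm\mu .
\]
For vectors and matrices of measures or functions, each of these norms is the maximum over the entries. Expectations are outer expectations where necessary. Convergence in law is understood as in \cite{VW}, and $d_{BL}$ is the bounded Lipschitz distance between laws in $\ell^\infty(\HH)^m$.

\subsection{Assumptions and estimators}

Let $F=(F_1,\ldots,F_m)$ be a vector of unknown distributions on $\R^d$. For $1\le i\le m$, let $(N_{i1},\ldots,N_{im})$ be a random vector in $\N_0^m$ and let $P_i$ be the law of
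\[
 Z_i=\sum_{j=1}^m\sum_{k=1}^{N_{ij}}Y_{jk},
\]
where the $Y_{jk}\sim F_j$ are independent of each other and of the counts. We observe $m$ independent samples of size $n\ge2$, the $i$-th from $P_i$. We write $P=P_F=(P_1,\ldots,P_m)$, and $\mathbb P_n$ for the vector of empirical measures. The vectors $f$ and $\varphi$ of characteristic functions of $F$ and $P$ satisfy
\[
 \varphi=\Psi(f),\qquad \Psi_i(z)=\E\prod_{j=1}^mz_j^{N_{ij}} .
\]
The following is in force throughout.

\medskip
\noindent\textbf{Assumption.} The count vectors have known laws and finite second moments, and the matrix $(\E N_{ij})$ is nonsingular.
\medskip

For $m=1$ the last requirement only excludes $N=0$. The map $\Psi$ is holomorphic in the open unit polydisc and twice continuously differentiable on its closure. Let $\Psi'$ be its Jacobian matrix, call the zeros of $J=\det\Psi'$ \emph{critical points}, and set
\[
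 J_*(F)=\inf_{u\in\R^d}|J(f(u))|,\qquad \cF_\delta=\{F:J_*(F)\ge\delta\}.
\]
For pools of a fixed size $k\ge2$ we have $\Psi(z)=z^k$, and $J_*(F)>0$ means $\inf|f|>0$. For a random sum with generating function $\Psi_0$, observed under noise of unknown law $F_2$ that is also sampled on its own, we have $\Psi(z)=(\Psi_0(z_1)z_2,z_2)$ and $J(z)=\Psi_0'(z_1)z_2$.

Linearising $\varphi=\Psi(f)$ leads to the matrix-valued functions and the operator
\[
 g_F^\theta=\cI\big[u\mapsto\Psi'(f(u\theta))^{-1}\big],\qquad
 (g_F*\mu)(\theta,t)=\int g_F^\theta(t-\ip\theta x)\,\mu(dx),
\]
where $\mu$ is a column vector of $m$ measures. The entries of $g_F^\theta$ are real, because $f(-u)=\overline{f(u)}$. Their existence is part of the following inverse function theorem. Note that $F$ and $\widetilde F$ are not assumed to be close in it.

\begin{prop}\label{PropStab}
For every $\delta>0$ there are $p\in(1,2)$, $\kappa>0$ and $C<\infty$, depending only on $\delta$ and $\Psi$, with the following properties. For $F\in\cF_\delta$, the function $g_F^\theta$ exists and $\sup_\theta v_p(g_F^\theta)\le C$. For $F,\widetilde F\in\cF_\delta$ and $D=D(P_F-P_{\widetilde F})$,
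\begin{align}
 \norm{F-\widetilde F}_\infty&\le CD,\label{eqS1}\\
 \norm{F-\widetilde F-g_{\widetilde F}*(P_F-P_{\widetilde F})}_\infty&\le CD^{1+\kappa},\label{eqS2}\\
 \sup_\theta v_p\big(g_F^\theta-g_{\widetilde F}^\theta\big)&\le CD^{\kappa}.\label{eqS3}
\end{align}
\end{prop}

Put $t_n=n^{-1/2}(\log n)^2$. Let $\widetilde F_n$ minimise, to within $t_n$, the criterion
\begin{equation}\label{eqCrit}
 F'\mapsto D(\mathbb P_n-P_{F'})+\frac{t_n}{J_*(F')}
\end{equation}
over all vectors of distributions. The criterion is finite at $(\delta_0,\ldots,\delta_0)$. It is jointly lower semicontinuous in the data and in $F'$ with the weak topology, so $\widetilde F_n$ can be chosen universally measurable \cite[Proposition 7.50]{BS}. Our estimator $\widehat F_n$ is
\begin{equation}\label{eqEst}
 \widetilde F_n+g_{\widetilde F_n}*\big(\mathbb P_n-P_{\widetilde F_n}\big),
\end{equation}
with its values truncated to $[-1,2]$. The truncation serves only to bound expectations.

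\subsection{Central limit theorems}

\subsubsection{Convergence of the estimator}

\begin{thm}\label{ThmCLT}
For every $\delta>0$ there are $\kappa'>0$ and $C<\infty$, depending only on $\delta$, $\Psi$ and $d$, such that
\begin{equation}\label{eqLin}
 \sup_{F\in\cF_\delta}\E_F\big\lVert\widehat F_n-F-g_F*(\mathbb P_n-P_F)\big\rVert_\infty\le Cn^{-1/2-\kappa'}
\end{equation}
and $\sup_{F\in\cF_\delta}\E_F\norm{\widehat F_n-F}_\infty\le Cn^{-1/2}$ for all $n\ge2$. Moreover, as $n\to\infty$,
\[
 \sup_{F\in\cF_\delta}d_{BL}\Big(\sqrt n\,(\widehat F_n-F),\,\G_F\Big)\to0 .
\]
Here $\G_F$ is a tight centred Gaussian variable in $\ell^\infty(\HH)^m$ with $\E\norm{\G_F}_\infty\le C$. If $g_{F,i}^\theta$ denotes the $i$-th column of $g_F^\theta$, its covariance is
\[
 \Cov\big(\G_F(\theta,t),\G_F(\theta',t')\big)=\sum_{i=1}^m\Cov\Big(g_{F,i}^\theta(t-\ip\theta{Z_i}),\,g_{F,i}^{\theta'}(t'-\ip{\theta'}{Z_i})\Big).
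\]
\end{thm}

To compare with \cite{Co}, take a real compound Poisson process without drift, observed at spacing $\Delta$, whose L\'evy measure $\nu$ has mass $\lambda$ at most a known $\Lambda$. Its increments are random sums with Poisson counts of mean $\Lambda\Delta$ and jump law $F=(\nu+(\Lambda-\lambda)\delta_0)/\Lambda$. Here $J(f)=\Lambda\Delta\varphi$, so every $F$ lies in one class $\cF_\delta$. Removing the atom at the origin and multiplying by $\Lambda$ is a continuous affine operation on $\ell^\infty(\HH)$. It yields the limit theorem of \cite{Co} for the distribution function of $\nu$. In this example there are no critical points, so the alternative of Theorem \ref{ThmDich} below does not arise.

\subsubsection{Discussion of efficiency}

An information bound at a single $F$ depends on its null sets. We therefore state optimality over the total variation balls $B(F,\eta)=\{F':\norm{F'-F}<\eta\}$ of vectors of distributions. Let $J(F)$ be the measure whose transform is $J(f)$.

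\begin{prop}\label{PropEff}
Suppose that the counts have a finite exponential moment and that $J(F)$ has a convolution inverse which is a finite measure. Then, for every $\eta>0$ and all estimators $T_n$,
\[
 \liminf_{n\to\infty}\sup_{F'\in B(F,\eta)}\sqrt n\,\E_{F'}\norm{T_n-F'}_\infty\ge\E\norm{\G_F}_\infty ,
\]
whereas
\[
 \lim_{\eta\to0}\limsup_{n\to\infty}\sup_{F'\in B(F,\eta)}\sqrt n\,\E_{F'}\norm{\widehat F_n-F'}_\infty=\E\norm{\G_F}_\infty .
\]
\end{prop}

Invertibility implies $J_*(F)>0$. The converse holds when no $F_j$ has a singular continuous part. In that case $J(F)$ is the sum of a discrete and an absolutely continuous measure, and such a measure is invertible once its transform is bounded below. This is the Wiener--Pitt theorem \cite{WP}, whose standard proof by Gelfand theory applies in any dimension. We do not claim efficiency when $J(F)$ is not invertible.

\subsubsection{Local identifiability}

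Our main result combines Theorem \ref{ThmCLT} with a converse, for which we need the condition
\begin{equation}\label{eqB}
 \text{no critical point $z$ with $\max_j|z_j|=1$ lies in the closure of $f(\R^d)$.}
\end{equation}
It holds for all $F$ if $m=1$ and $\Psi'$ has no zero on the unit circle. It holds for all $\Psi$ if each $F_j$ satisfies Cram\'er's condition $\limsup_{|u|\to\infty}|f_j(u)|<1$, since $(1,\ldots,1)$ is then the only boundary point that $f$ approaches.

\begin{thm}\label{ThmDich}
If $F$ satisfies \eqref{eqB}, the following statements are equivalent.
\begin{enumerate}
\item[(i)] $J_*(F)>0$.
\item[(ii)] The map $F'\mapsto P_{F'}$ is injective on some ball $B(F,\eta)$.
\item[(iii)] Some sequence of estimators is consistent in $\norm\cdot_\infty$, uniformly on some ball $B(F,\eta)$.
\item[(iv)] Uniformly over $F'$ in some ball $B(F,\eta)$, the processes $\sqrt n(\widehat F_n-F')$ converge in law to tight centred Gaussian limits whose expected norms are bounded.
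\end{enumerate}
The implications (i)$\Rightarrow$(iv)$\Rightarrow$(iii)$\Rightarrow$(ii) hold without \eqref{eqB}.
\end{thm}

Condition \eqref{eqB} cannot be dropped. The function $\Psi(z)=(1+z)^2/4$ is injective on the closed disc, so (ii) always holds, yet $J_*(\delta_1)=0$. We also stress that the balls contain all nearby distributions. Under shape or smoothness restrictions, slower rates may be attainable when (i) fails.

On the line, the favourable alternative is the typical one among densities, even when critical points are present.

\begin{prop}\label{PropGen}
Let $m=d=1$ and $\Pr(N=1)>0$, and suppose that $\Psi'$ has no zero on the unit circle. Among absolutely continuous distributions, those with $J_*(F)>0$ form an open and dense set in total variation.
\end{prop}

\section{Proofs}\label{SecProofs}

Sections \ref{SecPoly} and \ref{SecIVT} contain the auxiliary results, which concern measures on the line. The statements of Section \ref{SecMain} are then proved in their order of appearance.

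\subsection{Polynomials of measures}\label{SecPoly}

In this section implied constants are absolute unless stated otherwise. For $h>0$, let $K_h$ be the uniform density on $[-h,0]$ and $H_h$ its distribution function. Define
\[
 \norm\mu_{[h]}^2=h\norm{\mu*K_h}_{L^2}^2=\iint\Big(1-\frac{|x-y|}h\Big)_+\mu(dx)\,\overline{\mu(dy)} .
\]
Then $\norm{\mu\nu}_{[h]}\le\norm\mu_{[h]}\norm\nu$, and $\norm\mu_{[h]}\le\norm\sigma_{[h]}$ whenever $|\mu|\le\sigma$.

\begin{lem}\label{LemElem}
Let $h>0$ and $0<a\le b$.
\begin{enumerate}
\item[(a)] $\norm\mu_{[h]}\lesssim[\mu]_2$ and $v_2(\mu*(H_h-H_{2h}))\lesssim[\mu]_2$.
\item[(b)] $v_2(\mu*(H_a-H_b))\le8\,\norm{\,|\mu|\,}_{[b]}$.
\item[(c)] If $\mu'$ is the image of $\mu$ under a Borel map that moves each point by at most $w$, then
\[
 \norm{\mu-\mu'}_{[b]}\le(2w/a)^{1/2}\norm\mu,\qquad v_2\big((\mu-\mu')*(H_a-H_b)\big)\le(4w/a)\norm\mu .
\]
\end{enumerate}
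\end{lem}

\begin{proof}
(a) The first bound follows from Plancherel's formula and $|\hat K_h(u)|^2\lesssim(1+h^2u^2)^{-1}$. Put $g=\mu*(H_h-H_{2h})$. Since $H_h-H_{2h}=-\frac h2K_h*K_h$, the first bound gives $\norm g_{L^2}\lesssim h^{1/2}[\mu]_2$ and $\norm{g'}_{L^2}\lesssim h^{-1/2}[\mu]_2$. For real $x,y$ we have $|x-y|^2\le2\big|x|x|-y|y|\big|$. Applying this to the real and imaginary parts of $g$ gives $v_2(g)^2\lesssim\int|g||g'|\lesssim[\mu]_2^2$.

(b) Let $I_j=[jb,(j+1)b)$ and $g_j=\mu|_{I_j}*(H_a-H_b)$. Then $v_1(g_j)\le2|\mu|(I_j)$, and $g_j$ vanishes outside $((j-1)b,(j+1)b)$. At most four of the $g_j$ contribute to any increment of their sum, so $v_2(\sum_jg_j)^2\le16\sum_j|\mu|(I_j)^2$. The kernel defining $\norm\cdot_{[b]}$ is at least $1/2$ when $x$ and $y$ lie in the same half of $I_j$. Hence $\sum_j|\mu|(I_j)^2\le4\norm{\,|\mu|\,}_{[b]}^2$.

(c) Use $\norm{\delta_x-\delta_y}_{[h]}^2\le2|x-y|/h$ and $\norm{(\delta_x-\delta_y)*K_h}_{L^1}\le2|x-y|/h$, together with Minkowski's inequality.
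\end{proof}

For $y\in\R^r$, let $\Span(y)$ be the set of sums $\sum_jn_jy_j$ with $n_j\in\{-1,0,1\}$.

\begin{lem}\label{LemCount}
Let $\tau$ be a positive measure of mass at most one, $A$ a compact set, and $c,T$ positive integers. Suppose that $\tau(\Span(y)+A-A)\le\varepsilon$ for all $y\in\R^{cT}$. Then, for any fixed choice of signs,
\[
 \tau^{\otimes c}\{x:\pm x_1\pm\dots\pm x_c\in A\}\le(\varepsilon+1/T)^c .
\]
\end{lem}

\begin{proof}
Assume first that $\tau$ has mass one. Fill an array with $c$ rows and $T$ columns, row by row, with independent draws from $\tau$. Call an entry \emph{marked} if it lies in $\Span(y)+A-A$, where $y$ lists all earlier entries. The number $b_i$ of marked entries in row $i$ has conditional mean at most $T\varepsilon$ given the earlier rows.

Consider the selections of one entry from each row whose signed sum lies in $A$. Two distinct such selections cannot use exactly the same marked entries. If they did, they would differ only in unmarked entries, and subtracting their sums would show that the last of these is marked. So there are at most $\prod_i(1+b_i)$ such selections. Taking expectations bounds $T^c$ times the required probability by $(1+T\varepsilon)^c$.

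If $\tau$ has mass $t\in(0,1)$, apply this to $\tau/t$ to obtain the bound $t^c(\varepsilon/t+1/T)^c\le(\varepsilon+1/T)^c$.
\end{proof}

For a polynomial $q$ and a multi-index $\alpha$, write $q_\alpha=\partial^\alpha q/\alpha!$.

\begin{thm}\label{ThmPoly}
Let $\mu=(\mu_1,\ldots,\mu_l)$ be measures on $\R$ with $\sum_j\norm{\mu_j}\le M$. Let $q$ be a polynomial in $l$ variables of degree at most $k$, where $k\ge1$, and let $0<\rho\le M$. Then
\[
 \norm{q(\mu)}_{(2)}\lesssim\Big(\frac{kM}\rho\Big)^8\cN,\qquad\text{where}\quad \cN=\sum_\alpha\rho^{|\alpha|}\,[q_\alpha(\hat\mu)]_2 .
\]
\end{thm}

\begin{proof}
By rescaling we may take $M=1$. Put $\sigma=\sum_j|\mu_j|$, $T=\lceil6k/\rho\rceil$ and $\varepsilon=1/T$. By Lemma \ref{LemElem}(a), a single dyadic scale contributes at most a multiple of $\cN$. We shall group all scales into polynomially many runs, each of which contributes no more than that.

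\medskip
\emph{Step 1: a structured set.} Write $rQ$ for the $r$-fold sumset of $Q$. Define families of finite symmetric sets containing $0$, and nondecreasing functions of $h$, by
\[
 \cQ_0=\{\{0\}\},\quad \cQ_{j+1}=\{4kQ+\Span(y):Q\in\cQ_j,\ y\in\R^{2kT}\},\quad
 p_j(h)=\sup_{Q\in\cQ_j}\sigma(Q+[-h,h]).
\]
Then $0\le p_j\le p_{j+1}\le1$. The vector $(\lfloor Tp_j(2^s)\rfloor)_{0\le j\le T+1}$ is nondecreasing in $s$, so $\Z$ splits into at most $(T+1)^2$ intervals on which it is constant. We claim that
\begin{equation}\label{eqClaim}
 v_2\big(q(\mu)*(H_a-H_b)\big)\lesssim T^6\cN
\end{equation}
whenever $a<b$ are powers of two with exponents in the same interval.

Given \eqref{eqClaim}, Lemma \ref{LemElem}(a) covers the steps between consecutive intervals. This gives the bound $T^8\cN$ for all powers of two $a<b$. As $a\to0$, the function $q(\mu)*H_a$ converges pointwise to the distribution function of $q(\mu)$. As $b\to\infty$, we have $v_1(q(\mu)*H_b)=\norm{q(\mu)*K_b}_{L^1}\to|q(\hat\mu(0))|\le\cN$. The theorem follows, because $v_2$ is lower semicontinuous under pointwise convergence.

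Now fix $a,b$ as in \eqref{eqClaim}. Two consecutive coordinates of the vector above coincide, so $p_{j+1}(b)<p_j(a)+\varepsilon$ for some $j\le T$. Choose $Q\in\cQ_j$ such that $S=Q+[-a,a]$ satisfies $\sigma(S)>p_{j+1}(b)-\varepsilon$. Let $\tau$ be the restriction of $\sigma$ to $\R\setminus S$, and put $A=2kQ+[-b/2,b/2]$. For $y\in\R^{2kT}$, the set $\Span(y)+A-A$ contains $S$ and has $\sigma$-measure at most $p_{j+1}(b)$. Its $\tau$-measure is thus at most $\varepsilon$, and Lemma \ref{LemCount} gives
\begin{equation}\label{eqSpread}
 (\tau\bar\tau)^c(A)\le(2\varepsilon)^{2c},\qquad 0\le c\le k .
\end{equation}

\emph{Step 2: the set meets few scales.} Call $s\in\Z$ \emph{occupied} if $2kQ$ meets $(2^s,2^{s+1}]$. The elements of $2kQ$ are integer combinations of $r=2kT^2$ fixed numbers, with coefficients bounded by $(4k)^{T+1}$. Any $K$ occupied integers of the same parity give $K$ positive elements of $2kQ$, each more than twice the previous one. Their subset sums are distinct, so
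\[
 2^K\le\big(3K(4k)^{T+1}\big)^{r}.
\]
As $k\le T$, the number of occupied integers is $\lesssim T^5$.

Let $L$ be the least integer for which $\zeta=2(k+1)2^{-L}$ is at most $(\rho/4)^{2k}$. Then $1\le L\lesssim T$. Among the steps from $2^s$ to $2^{s+1}$ within $[a,b]$, discard those for which $2^s<2^La$, or $2^{s+1}=b$, or one of $s-L,\ldots,s+1$ is occupied. The discarded steps number $\lesssim T^6$, and Lemma \ref{LemElem}(a) deals with them. The others form $\lesssim T^5$ runs of consecutive steps. For a run from $a'$ to $b'$, and $w=2^{-L}a'$, we have
\begin{equation}\label{eqGap}
 w\ge a,\qquad b'\le b/2,\qquad 2kQ\cap(w,2b']=\emptyset .
\end{equation}
It remains to prove that $v_2(q(\mu)*(H_{a'}-H_{b'}))\lesssim\cN$.

\medskip
\emph{Step 3: one run.} By \eqref{eqGap}, the relation $|x-y|\le w$ is an equivalence relation on $kQ$, and any set $X$ of representatives has mutual distances greater than $2b'$. Put $\nu_j=\mu_j|_S$ and $\xi_j=\mu_j-\nu_j$, so that $|\xi_j|\le\tau$. The measure $q_\alpha(\nu)$ is carried by $kQ+[-ka,ka]$. Moving its mass to a nearest point of $X$, a distance of at most $(k+1)w$, gives a measure $\eta_\alpha$ on $X$. Let $A_\alpha$ be the $\ell^2$-norm of the weights of $\eta_\alpha$. By the separation of $X$, we have $A_\alpha=\norm{\eta_\alpha}_{[b']}$.

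For $c\le k$, consider the symmetric matrix with entries $(\tau\bar\tau)^c(x-y+[-b',b'])$, where $x,y\in X$. The intervals in a given row are disjoint and lie in $A$. By \eqref{eqSpread}, the row sums, and hence the operator norm on $\ell^2(X)$, are at most $(2\varepsilon)^{2c}$. Therefore
\begin{equation}\label{eqSchur}
 \norm{\,|\eta_\gamma\xi^\beta|\,}_{[b']}\le\norm{\,|\eta_\gamma|\tau^{|\beta|}}_{[b']}\le(2\varepsilon)^{|\beta|}A_\gamma,\qquad|\beta|\le k .
\end{equation}
To bound the cost of moving the mass, expand $q_\gamma$ about $\hat\mu(0)$ and use $\norm{\nu_j-\hat\mu_j(0)\delta_0}\le2$. This gives
\begin{equation}\label{eqTV}
 \sum_\gamma2^{|\gamma|}\norm{q_\gamma(\nu)}\le\sum_\alpha4^{|\alpha|}|q_\alpha(\hat\mu(0))|\le(4/\rho)^k\cN\le\zeta^{-1/2}\cN .
\end{equation}
Taylor's formula reads $q_\alpha(\mu)=\sum_{\gamma\ge\alpha}\binom\gamma\alpha q_\gamma(\nu)\xi^{\gamma-\alpha}$. Replace each $q_\gamma(\nu)$ by $\eta_\gamma$ and isolate the term $\gamma=\alpha$. Parts (a) and (c) of Lemma \ref{LemElem}, with \eqref{eqSchur}, give
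\[
 A_\alpha\le C[q_\alpha(\hat\mu)]_2+\sum_{\gamma\ge\alpha,\,\gamma\ne\alpha}\binom\gamma\alpha(2\varepsilon)^{|\gamma-\alpha|}A_\gamma+\zeta^{1/2}\sum_{\gamma\ge\alpha}\binom\gamma\alpha\norm{q_\gamma(\nu)} .
\]
Multiply by $\rho^{|\alpha|}$ and sum over $\alpha$. By the binomial theorem and \eqref{eqTV},
\[
 \sum_\alpha\rho^{|\alpha|}A_\alpha\le(C+1)\cN+\big((1+2\varepsilon/\rho)^k-1\big)\sum_\gamma\rho^{|\gamma|}A_\gamma .
\]
The last bracket is at most $e^{1/3}-1<1/2$, so $\sum_\alpha\rho^{|\alpha|}A_\alpha\lesssim\cN$. Finally, use Taylor's formula with $\alpha=0$, parts (b) and (c) of Lemma \ref{LemElem}, \eqref{eqSchur} and \eqref{eqTV}. As $2\varepsilon\le\rho$,
\[
 v_2\big(q(\mu)*(H_{a'}-H_{b'})\big)\le\sum_\gamma\Big(8(2\varepsilon)^{|\gamma|}A_\gamma+2\zeta\norm{q_\gamma(\nu)}\Big)\lesssim\cN .\qedhere
\]
\end{proof}

We need three consequences. They concern, in turn, the nonlinear remainder, the choice of branch and the influence function.

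\begin{cor}\label{CorThree}
\begin{enumerate}
\item[(a)] If $\norm{\mu_j}\le M$ for $1\le j\le10$, then $\norm{\mu_1\cdots\mu_{10}}_{(2)}\le C_M\max_j[\mu_j]_{20}^2$.
\item[(b)] If $\hat\mu$ is real, then $\norm{\exp(i\mu)}_{(2)}\lesssim(1+\norm\mu)^{16}$.
\item[(c)] If $\norm\mu\le M$ and $|\hat\mu|\ge\delta>0$, then $\cI(1/\hat\mu)$ exists and $v_{p_0}(\cI(1/\hat\mu))\le C$, where $p_0<2$ and $C$ depend only on $M$ and $\delta$.
\end{enumerate}
\end{cor}

\begin{proof}
(a) Take $q(z)=z_1\cdots z_{10}$ and $\rho=\max_j[\mu_j]_{20}$, which we may assume positive. H\"older's inequality gives $\cN\le(2\rho)^{10}$, and Theorem \ref{ThmPoly} gives the bound $C_M\rho^{-8}\rho^{10}$.

(b) Take $M=1+\norm\mu$, $k=\lceil6M\rceil$ and $\rho=1$, and let $q$ be the Taylor polynomial of $e^{iz}$ of degree $k$. Since $\sum_{r>k}M^r/r!\le1$, we have $\norm{\exp(i\mu)-q(\mu)}\le1$. For real $x$ with $|x|\le M-1$,
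\[
 |q_j(x)|\le\frac1{j!}+\sum_{r>k}\binom rj\frac{(M-1)^{r-j}}{r!} .
\]
Hence $\cN\le e+1$, and Theorem \ref{ThmPoly} applies.

(c) Let $\mu^*$ be the measure with transform $\overline{\hat\mu}$, and put $\nu=\delta_0-M^{-2}\mu\mu^*$ and $\rho=\delta^2/(2M^2)$. Then $\norm\nu\le2$ and $0\le\hat\nu\le1-2\rho$. Theorem \ref{ThmPoly} with $q(z)=z^k$ gives $\norm{\nu^k}_{(2)}\lesssim(k/\rho)^8(1-\rho)^k$, while $\norm{\nu^k}_{(1)}\le2^k$. By \eqref{eqInterp}, the norms $\norm{\nu^k}_{(p_0)}$ decay geometrically if $p_0<2$ is close enough to $2$. So the distribution functions of the partial sums of $M^{-2}\sum_{k\ge0}\mu^*\nu^k$ converge in $V_{p_0}$. Their transforms converge uniformly to $1/\hat\mu$.
\end{proof}

\subsection{An intermediate value inequality}\label{SecIVT}

\begin{thm}\label{ThmIVT}
Let $\mu$ be a measure on $\R$ with $\norm\mu\le M$, whose transform $s=\hat\mu$ is real and satisfies $s(0)=0$. For every $\eta>0$ there is $C$, depending only on $M$ and $\eta$, such that
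\[
 \sup_{U>0}\omega_U\{s\ge2\eta\}\le C\sup_{U>0}\omega_U\{\eta<s<2\eta\}.
\]
\end{thm}

\begin{proof}
We may assume $2\eta\le M$. Choose a smooth function $\chi:\R\to[0,1]$ of period $4M$ that equals $0$ on $[-M,\eta]$ and $1$ on $[2\eta,M]$. Write $\chi(x)=\sum_{j\in\Z}c_je^{i\pi jx/(2M)}$. Put $E_j=\exp(i\pi j\mu/(2M))$ and, for $\im z\ge0$,
\[
 A(z)=\sum_{j\in\Z}c_j\Big(E_j(\{0\})+2\int_{(0,\infty)}e^{izx}E_j(dx)\Big).
\]
For real $u$, multiplication by $e^{iux}$ commutes with convolution, preserves norms and translates transforms. So Corollary \ref{CorThree}(b) applies to $e^{iux}E_j(dx)$, and the bracket above is at most $C(1+|j|)^{16}$ in modulus on the real line. The bracket is bounded and continuous on the closed half-plane and holomorphic inside. It is therefore the Poisson integral of its boundary values and obeys the same bound throughout. As the $c_j$ decay faster than any power, $A$ is continuous, holomorphic inside, and bounded by a constant $\Lambda=\Lambda(M,\eta)$.

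Since $s$ and $\chi$ are real, $E_{-j}$ is the conjugate reflection of $E_j$ and $c_{-j}=\overline{c_j}$. It follows that $\re A=\chi(s)$ on $\R$. The Poisson kernel at $iU$ is $\omega_U$, so
\[
 a(U):=\re A(iU)=\int\chi(s)\,d\omega_U\in[0,1].
\]
Apply Poisson's formula to the bounded harmonic function $\re\sin(\pi A)=\sin(\pi\re A)\cosh(\pi\im A)$. Its boundary values vanish unless $\eta<s<2\eta$, and hence
\[
 \sin(\pi a(U))\le\re\sin(\pi A(iU))\le\cosh(\pi\Lambda)\sup_{U'>0}\omega_{U'}\{\eta<s<2\eta\}=:\beta .
\]
If $\beta\ge1$, then $a\le\beta$ trivially. If $\beta<1$, then $a$ never equals $1/2$. As $a$ is continuous and $a(0+)=\chi(0)=0$, it stays below $1/2$, and so $2a\le\sin(\pi a)\le\beta$. In both cases $\omega_U\{s\ge2\eta\}\le a(U)\le\beta$.
\end{proof}

\begin{lem}\label{LemBranch}
Let $d=1$ and $F\in\cF_\delta$, and let $\widetilde F$ be any vector of distributions. Then
\[
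 [F-\widetilde F]_{20}\le C\,[P_F-P_{\widetilde F}]_{20},
\]
where $C$ depends only on $\delta$ and $\Psi$.
\end{lem}

\begin{proof}
The matrices $\Psi'(z)^{-1}$ are uniformly bounded on $\{|J|\ge\delta\}$, and $\Psi$ has bounded second derivatives. So there are $c,\eta>0$ such that
\[
 |\Psi(w)-\Psi(z)|\ge c|w-z|\qquad\text{if }|J(z)|\ge\delta\text{ and }|w-z|^2\le2\eta .
\]
The function $s=|f-\tilde f|^2$ vanishes at $0$ and is the transform of a measure of norm at most $4m$. On $\{s<2\eta\}$ we have $|f-\tilde f|\le|\varphi-\tilde\varphi|/c$. In particular, $|\varphi-\tilde\varphi|\ge c\sqrt\eta$ on $\{\eta<s<2\eta\}$. Theorem \ref{ThmIVT} and Markov's inequality give
\[
 \sup_U\omega_U\{s\ge2\eta\}\le C\,[P_F-P_{\widetilde F}]_{20}^{20}.
\]
Now integrate $|f-\tilde f|^{20}$ separately over $\{s<2\eta\}$ and $\{s\ge2\eta\}$.
\end{proof}

\subsection{Proof of Proposition \ref{PropStab}}

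Projection commutes with convolution and does not decrease $J_*$. It therefore suffices to treat $d=1$ and $\theta=1$. Implied constants depend only on $\delta$ and $\Psi$. Note that $D\le4$. Put
\[
 \xi=f-\tilde f,\qquad \zeta=\varphi-\tilde\varphi,\qquad B=\Psi'(f)^{-1},\qquad \widetilde B=\Psi'(\tilde f)^{-1}.
\]

Call a function a \emph{coefficient} if it has the form $\hat\beta\,(J(f)J(\tilde f))^{-r}$ with $\norm\beta\lesssim1$ and $r\in\N_0$, $r\lesssim1$. Sums and products of boundedly many coefficients are coefficients, and only boundedly many such operations occur below. By Corollary \ref{CorThree}(c) and \eqref{eqInterp}, there is thus $p_0<2$ such that every coefficient $b$ below satisfies $v_{p_0}(\cI b)\lesssim1$. By \eqref{eqYoung},
\begin{equation}\label{eqCoef}
 \norm{\cI(b\hat\mu)}_\infty\lesssim\norm\mu_{(2)}\qquad\text{for every measure }\mu .
\end{equation}
The entries of $\xi$ and $\zeta$ are coefficients, and so are those of $B$ and $\widetilde B$, by Cramer's rule. Fix $p\in(p_0,2)$ and put $\kappa=(1-p_0/p)/2$. The existence of $g_F$ and the bound on $v_p(g_F)$ follow.

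Write $\cO(\xi^r)$ for a sum of boundedly many terms, each a coefficient times a product of $r$ entries of $\xi$. Define $\cO(\zeta^r)$ likewise, and use both symbols entrywise. By Taylor's formula,
\[
 \zeta=\Psi'(\tilde f)\xi+\sum_{j,l}\xi_j\xi_l\int_0^1(1-t)\,\partial_j\partial_l\Psi(\tilde f+t\xi)\,dt .
\]
Here $\tilde f+t\xi$ is a vector of characteristic functions. Each integral is therefore the transform of a vector of positive measures, with masses bounded by second moments of the counts. Thus
\begin{equation}\label{eqTaylor}
 \xi=\widetilde B\zeta+\cO(\xi^2).
\end{equation}
If $\xi=\cO(\zeta)+\cO(\xi^r)$, substitution into the last term of \eqref{eqTaylor} gives $\xi=\cO(\zeta)+\cO(\xi^{2r})$. Three such substitutions, starting from $r=2$, show in particular that $\xi=\cO(\zeta)+\cO(\xi^{10})$. Substituting once more yields
\begin{equation}\label{eqIdeal}
 \xi-\widetilde B\zeta=\cO(\zeta^2)+\cO(\xi^{10}).
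\end{equation}

Apply $\cI$ to \eqref{eqIdeal}. The left side becomes the function in \eqref{eqS2}. By \eqref{eqCoef}, Corollary \ref{CorThree}(a) and Lemma \ref{LemBranch}, the terms in $\cO(\xi^{10})$ contribute $\lesssim[F-\widetilde F]_{20}^2\lesssim D^2$. Consider next a term $b\zeta_j\zeta_l$. The function $g=\cI(b\zeta_j)$ satisfies $\norm g_\infty\lesssim D$ and $v_{p_0}(g)\lesssim1$. Hence $v_p(g)\lesssim D^{2\kappa}$ by \eqref{eqInterp}, and $\norm{\cI(b\zeta_j\zeta_l)}_\infty\lesssim D^{1+2\kappa}$ by \eqref{eqYoung}. This proves \eqref{eqS2}. Since $\norm{\cI(\widetilde B\zeta)}_\infty\lesssim D$, we also obtain \eqref{eqS1}.

Finally, $B-\widetilde B=B(\Psi'(\tilde f)-\Psi'(f))\widetilde B=\cO(\xi)$, again by Taylor's formula. From \eqref{eqS1} and \eqref{eqInterp} we get $\norm{F-\widetilde F}_{(2)}\lesssim D^{1/2}$. So $\norm{g_F-g_{\widetilde F}}_\infty\lesssim D^{1/2}$ by \eqref{eqCoef}. Interpolating with $v_{p_0}(g_F-g_{\widetilde F})\lesssim1$ gives \eqref{eqS3}. \qed

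\subsection{Proof of Theorem \ref{ThmCLT}}

Let $\mathcal G_p$ be the class of functions $x\mapsto g(-\ip\theta x)$, where $\theta\in S^{d-1}$ and $g\in V_p$ is real with $v_p(g)\le1$. Part (a) below is, for $d=1$, contained in \cite{Du}.

\begin{lem}\label{LemEmp}
Let $\mathbb P_n$ be the empirical measures of independent samples of size $n$ from an arbitrary vector $P$ of $m$ distributions on $\R^d$. The following hold uniformly in $P$.
\begin{enumerate}
\item[(a)] For $p<2$, the class $\mathcal G_p$ has a finite uniform entropy integral and is Donsker, and $n\,\E\sup_{h\in\mathcal G_p}|(\mathbb P_n-P)h|^2\le C_{p,d,m}$.
\item[(b)] $\Pr(D(\mathbb P_n-P)>t_n)\le C\exp(-c\log^4n)$, where $C,c>0$ depend only on $d$ and $m$.
\end{enumerate}
\end{lem}

\begin{proof}
We may take $m=1$.

(a) Given $g$ and $\varepsilon\in(0,1)$, put $x_0=-\infty$ and $x_j=\inf\{x>x_{j-1}:|g(x)-g(x_{j-1})|>\varepsilon\}$. By right-continuity each step changes $g$ by at least $\varepsilon$, so there are at most $K=\lceil\varepsilon^{-p}\rceil$ steps. Each member of $\mathcal G_p$ is thus uniformly within $\varepsilon$ of a combination of $K$ indicators of half-spaces, with coefficients in $[-1,1]$. Half-spaces form a Vapnik--Chervonenkis class. Replacing each indicator and each coefficient by a member of an $\varepsilon/K$-net shows that the $L^2(Q)$-entropy of $\mathcal G_p$ at radius $3\varepsilon$ is $\lesssim\varepsilon^{-p}\log(2/\varepsilon)$, uniformly in the distribution $Q$. The square root of this bound is integrable. The class is bounded and, by right-continuity, pointwise measurable. Theorems 2.8.3 and 2.14.1 of \cite{VW} give the assertion.

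(b) Changing one observation changes $D(\mathbb P_n-P)$ by at most $4/n$. By the bounded differences inequality it suffices to show that $\E D(\mathbb P_n-P)\lesssim n^{-1/2}(\log n)^{3/2}$. Both parts of $D$ are suprema of linear functionals. By symmetrisation we may therefore fix points $x_1,\ldots,x_n$ and bound $\E D(S)$, where $S=\sum_k\epsilon_k\delta_{x_k}$ with independent random signs $\epsilon_k$.

A polynomial $X$ of degree at most $r$ in the signs satisfies $\norm X_{L^q}\le(q-1)^{r/2}\norm X_{L^2}$ for $q\ge2$ \cite[Theorem 9.21]{OD}. Take $q$ of order $\log n$. For any family of at most $n^C$ such polynomials, this gives
\begin{equation}\label{eqHyper}
 \E\max|X|\lesssim(\log n)^{r/2}\max\norm X_{L^2}.
\end{equation}

As $\theta$ varies, the numbers $\ip\theta{x_k}$ are ordered in at most $n^C$ ways, with ties broken by index. Fix an order. Any block of consecutive indices is a union of dyadic blocks, at most two of each length. Hence
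\[
 \norm{S^\theta}_{(2)}\le\sqrt2\sum_{0\le j\le\log_2n}X_j^{1/2},\qquad X_j=\sum_{I}\Big(\sum_{k\in I}\epsilon_k\Big)^2,
\]
where $I$ runs over the dyadic blocks of length $2^j$. As $\norm{X_j}_{L^2}\lesssim n$, we obtain $\E\sup_\theta\norm{S^\theta}_{(2)}\lesssim n^{1/2}(\log n)^{3/2}$ from \eqref{eqHyper}.

For $k\in\{1,\ldots,n\}^{20}$ put $y_k=x_{k_1}+\dots+x_{k_{10}}-x_{k_{11}}-\dots-x_{k_{20}}$. Then
\[
 \int|\hat S(u\theta)|^{20}\omega_U(du)=\sum_k\epsilon_{k_1}\cdots\epsilon_{k_{20}}e^{-U|\ip\theta{y_k}|}
 =\int_0^\infty Ue^{-Ut}\sum_{k:\,|\ip\theta{y_k}|\le t}\epsilon_{k_1}\cdots\epsilon_{k_{20}}\,dt .
\]
By Sauer's lemma, at most $n^C$ different sums occur under the last integral. All mixed moments of the signs are nonnegative, so each sum has $L^2$-norm at most that of $(\sum_j\epsilon_j)^{20}$, which is $\lesssim n^{10}$. By \eqref{eqHyper} and Jensen's inequality, $\E\sup_\theta[S^\theta]_{20}\lesssim(n\log n)^{1/2}$.
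\end{proof}

We now prove the theorem. Let $F\in\cF_\delta$, and write $\widetilde F=\widetilde F_n$ and $\widetilde P=P_{\widetilde F}$. Implied constants depend on $\delta$, $\Psi$ and $d$. On the event $\Omega_n=\{D(\mathbb P_n-P)\le t_n\}$, comparison with $F$ in \eqref{eqCrit} gives
\[
 D(\mathbb P_n-\widetilde P)+t_n/J_*(\widetilde F)\le(2+1/\delta)\,t_n .
\]
So $F$ and $\widetilde F$ both lie in $\cF_{\delta/(1+2\delta)}$, and $D(P-\widetilde P)\lesssim t_n$. Take $p$ and $\kappa$ from Proposition \ref{PropStab} for this class. The difference between \eqref{eqEst} and $F+g_F*(\mathbb P_n-P)$ is
\[
 -\big(F-\widetilde F-g_{\widetilde F}*(P-\widetilde P)\big)+(g_{\widetilde F}-g_F)*(\mathbb P_n-P).
\]
On $\Omega_n$ its norm is $\lesssim t_n^{1+\kappa}$, by \eqref{eqS2}, \eqref{eqS3} and \eqref{eqYoung}. There we also have $\norm{g_F*(\mathbb P_n-P)}_\infty\lesssim t_n$, so the truncation is inactive for large $n$. Off $\Omega_n$, and for small $n$, the norm in \eqref{eqLin} is $\lesssim1$. Lemma \ref{LemEmp}(b) now gives \eqref{eqLin} for any $\kappa'<\kappa/2$.

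All entries of the functions $x\mapsto g_F^\theta(t-\ip\theta x)$ lie in a fixed multiple of $\mathcal G_p$. Hence
\[
 L_n(F)=\sqrt n\,g_F*(\mathbb P_n-P_F)
\]
is the image of $m$ independent empirical processes on $\mathcal G_p$ under a linear map whose norm is bounded uniformly in $F$. The remaining assertions follow from Lemma \ref{LemEmp}(a) and \eqref{eqLin}. \qed

\subsection{Proof of Proposition \ref{PropEff}}

Since $J$ is Lipschitz and $|f_j'-f_j|\le\norm{F_j'-F_j}$, a small ball around $F$ lies in some $\cF_\delta$. On that ball $\norm{L_n(F')}_\infty$ has uniformly bounded second moments. Theorem \ref{ThmCLT} therefore shows that both $\E\norm{L_n(F')}_\infty$ and $\sqrt n\,\E_{F'}\norm{\widehat F_n-F'}_\infty$ converge to $\E\norm{\G_{F'}}_\infty$, uniformly in $F'$.

Next, couple the samples under $F$ and $F'$ so that corresponding observations differ with probability at most $\norm{P_F-P_{F'}}\lesssim\norm{F-F'}$. After symmetrisation, only the differing pairs contribute to the difference of the two empirical processes. By the entropy bound in Lemma \ref{LemEmp}(a), $K$ such pairs contribute $\lesssim\sqrt{K/n}$ on $\mathcal G_p$. Together with \eqref{eqS3}, this gives
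\[
 \big|\E\norm{L_n(F')}_\infty-\E\norm{L_n(F)}_\infty\big|\lesssim\norm{F-F'}^{1/2}+\norm{F-F'}^\kappa .
\]
So $F'\mapsto\E\norm{\G_{F'}}_\infty$ is continuous at $F$, which proves the second assertion.

For the first, we find points $F'$ arbitrarily close to $F$ at which every bounded centred function is a score. Choose $R>1$ such that $\Psi$ converges absolutely on the polydisc of radius $R$, and take $\rho\in(1/R,1)$. Let $V$ and $W$ be the distributions proportional to
\[
 |J(F)^{-1}|+\sum_{\alpha\in\N_0^m}\rho^{|\alpha|}F^\alpha\qquad\text{and}\qquad\sum_{k\ge0}(1+k)^{-2}V^k,
\]
respectively. Then $W*W\le CW$. The measures with bounded density with respect to $W$ thus form a Banach algebra $\cW$ with unit $\delta_0$, normed by a multiple of the $L^\infty(W)$-norm of the density. It contains $J(F)^{-1}$, and $\norm{F^\alpha}_{\cW}\le C\rho^{-|\alpha|}$.

Put $F_j'=F_j+\epsilon(W-F_j)$. The binomial theorem gives $\norm{(F')^\alpha}_{\cW}\le C(\rho^{-1}+C\epsilon)^{|\alpha|}$. For small $\epsilon>0$, the series $\Psi(F')$ and $\Psi'(F')$ therefore converge in $\cW$, and $J(F')\to J(F)$ in $\cW$ as $\epsilon\to0$. So the matrix $\Psi'(F')$ is invertible over $\cW$ for small $\epsilon$.

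Fix such an $\epsilon$ and write $P'=P_{F'}$. Given bounded real functions $s_i$ with $\int s_i\,dP_i'=0$, put
\[
 \chi=\Psi'(F')^{-1}(s_iP_i')_{i\le m}\in\cW^m .
\]
Each $\chi_j$ is real and has mass zero. As $F_j'\ge\epsilon W$, we have $\chi_j=h_jF_j'$ with $h_j$ bounded. Hence $F'+t\chi$ is a vector of distributions for small $|t|$. If the counts and jumps were observed, this path would be differentiable in quadratic mean with score $\sum_{j,k}h_j(Y_{jk})$. The path of laws of $Z_i$ is then differentiable as well, and its score is the conditional expectation of that sum \cite[Lemma 25.34]{vdV}. This is the density of $(\Psi'(F')\chi)_i$ with respect to $P_i'$, namely $s_i$.

The derivative of the parameter along the path is $\chi=g_{F'}*(s_iP_i')_{i\le m}$, viewed as a function on $\HH$. The centred influence function of $L_n(F')$ is thus a gradient. It is bounded, so it lies in the tangent space and is the efficient one. Apply the local asymptotic minimax theorem \cite[Theorem 25.21]{vdV} to finitely many points of $\HH$, and take the supremum over such finite sets. This gives the lower bound $\E\norm{\G_{F'}}_\infty$ on every ball that contains $F'$. Let $\epsilon\to0$ and use the continuity proved above. \qed

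\subsection{Proof of Theorem \ref{ThmDich}}

If (i) holds, a small ball around $F$ lies in $\cF_{J_*(F)/2}$, and Theorem \ref{ThmCLT} gives (iv). Clearly (iv) implies (iii). Distributions are determined by their values on half-spaces, so no estimator is consistent at two distinct parameters with the same $P$. Thus (iii) implies (ii).

It remains to show that (ii) fails when $J_*(F)=0$. By compactness and \eqref{eqB}, the closure of $f(\R^d)$ then contains a critical point $z^*$ in the open polydisc.

\medskip
\emph{Step 1: hitting the critical point.} We claim that every ball around $F$ contains some $F^0$ whose transform $f^0$ is smooth away from the origin and which satisfies, for some $u_0\ne0$ and $c>0$,
\begin{equation}\label{eqF0}
 f^0(u_0)=z^*,\qquad F_j^0(dx)\ge c(1+|x|)^{-d-1/2}dx\quad\text{for all }j .
\end{equation}
Choose $u_0$ with $f(u_0)$ very close to $z^*$, which forces $u_0\ne0$. Condition each $F_j$ on a large ball. Then mix in, with a small weight, the stable law with transform $\exp(-|u|^{1/2})$, whose density is comparable to $(1+|x|)^{-d-1/2}$. The new transform has a value $w_j$ at $u_0$ that is as close to $z_j^*$ as we wish.

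If $w_j\ne z_j^*$, continue the segment from $w_j$ through $z_j^*$ until it meets the unit circle, at a point $e^{i\ip{u_0}{x_j}}$. Mixing in $\delta_{x_j}$ with a suitable weight, at most $|w_j-z_j^*|/(1-|z_j^*|)$, moves the value to $z_j^*$. This proves the claim.

\medskip
\emph{Step 2: two branches.} An injective holomorphic map between open subsets of $\mathbb C^m$ has nonvanishing Jacobian determinant \cite[Chapter I]{Ra}. Hence $(z^*,z^*)$ lies in the closure of the semianalytic set $\{(z,w):\Psi(z)=\Psi(w),\ z\ne w\}$. By the curve selection lemma \cite{Lo}, a point in the closure of a semianalytic set is the endpoint of a real analytic arc that otherwise lies in the set. We obtain smooth curves $\gamma^1,\gamma^2$ from $[0,1]$ into the open polydisc with
\[
 \gamma^1(0)=\gamma^2(0)=z^*,\qquad \Psi\circ\gamma^1=\Psi\circ\gamma^2,\qquad \gamma^1(t)\ne\gamma^2(t)\ \text{ for }t>0 .
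\]

\emph{Step 3: two distributions.} Take smooth functions $\beta,\chi:\R^d\to[0,1]$. Let $\beta$ be supported in the unit ball with $\beta(0)=1$. Let $\chi$ equal $1$ on the unit ball and be supported in the ball of radius $2$. For large $L$ and $l=1,2$, put $v=L(u-u_0)$ and
\[
 w^l(u)=\chi(v)\big(z^*-f^0(u)\big)+\gamma^l\big(\beta(v)/L\big)-z^* .
\]
As a function of $v$, this is supported in $\{|v|\le2\}$, and its derivatives of order $0$ to $d+1$ are $O(1/L)$. Let $b^l$ be twice the real part of the inverse Fourier transform of $w^l$. Then, with constants independent of $L$,
\[
 |b^l(x)|\lesssim(L+|x|)^{-d-1}\le L^{-1/2}(1+|x|)^{-d-1/2}.
\]
The transform of $b^l$ is $w^l(u)+\overline{w^l(-u)}$. For large $L$ these two terms have disjoint supports, which avoid the origin. By \eqref{eqF0}, $F^l=F^0+b^l(x)\,dx$ is then a vector of distributions, and $\norm{F^l-F^0}\to0$ as $L\to\infty$.

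On $\{|v|\le1\}$ we have $f^l=\gamma^l(\beta(v)/L)$, and on the reflected ball $f^l$ takes the conjugate values. Elsewhere $f^1=f^2$. Since $\Psi$ has real coefficients, $\Psi(f^1)=\Psi(f^2)$ everywhere, that is, $P_{F^1}=P_{F^2}$. But $f^1(u_0)=\gamma^1(1/L)\ne\gamma^2(1/L)=f^2(u_0)$. So (ii) fails. \qed

\subsection{Proof of Proposition \ref{PropGen}}

The set is open because $J_*$ is continuous in total variation. To prove that it is dense, we may start from $F$ with a compactly supported density. Then $f$ is smooth and tends to $0$ at infinity. There are finitely many critical points. They lie in the open disc, and none is $0$, since $\Psi'(0)=\Pr(N=1)$. Hence there are $0<a<b$ such that, for every distribution near $F$, the transform stays away from the critical points when $|u|\notin[a,b]$.

Let $W_1$ and $W_2$ be uniform on $[-\epsilon,\epsilon]$ and $[0,2\epsilon]$. As $\epsilon\to0$, we have $\hat W_1\to1$ and $(\hat W_2-\hat W_1)/\epsilon\to iu$ uniformly on $[a,b]$. Every critical point $z$ has $\re z<1$. So we can fix $\epsilon$ such that $\hat W_1(u)-z$ and $\hat W_2(u)-z$ are linearly independent over $\R$, for all critical $z$ and all $u\in[a,b]$.

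For $s_1,s_2>0$, the transform of $F_s=(F+s_1W_1+s_2W_2)/(1+s_1+s_2)$ equals $z$ at $u$ exactly when
\[
 s_1(\hat W_1(u)-z)+s_2(\hat W_2(u)-z)=z-f(u).
\]
For $u\in[a,b]$ this determines $s$ as a smooth function of $u$. Negative $u$ are covered by conjugation. Thus $J_*(F_s)>0$ for all small $s$ outside finitely many smooth curves, and these have planar measure zero. \qed

\end{document}
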